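# Precise Worst Case Minimax Redundancy Without Exponential Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drmota and Szpankowski found the exact worst case minimax redundancy of fixed-to-variable codes. They showed that, for memoryless and Markov sources, integer code lengths add $-\log\log 2/\log 2+o(1)$ bits to Shtarkov's lower bound. We give a short elementary proof. We cut the Kraft sum into blocks on which it is essentially a geometric series, an idea taken from Vinogradov's early work on lattice points. No Fourier analysis or discrepancy theory is needed. For memoryless sources the error term improves from $O(n^{-1/9}\log n)$ to $O(n^{-1/3}\log n)$. For Markov sources we also compute Shtarkov's sum directly, and we find that the constant stated for it has to be lowered by two bits.

**Index Terms:** Universal coding, worst case minimax redundancy, generalized Shannon code, Kraft's inequality, Dirichlet approximation.

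## 1 Introduction

A universal code has to compete on every sequence with the source that fits that sequence best. For real-valued code lengths, Shtarkov [9] determined how well this can be done. Actual codewords have integer lengths, and rounding costs up to one more bit. This paper is about the exact cost.

We first fix notation. We write $\lg=\log_2$, $\log=\ln$ and $\langle y\rangle=y-\lfloor y\rfloor$. Let $\mathcal S$ be a class of distributions on words $x\in\mathcal A^n$, where $\mathcal A$ is a finite alphabet, and set

$$S(x)=\sup_{P\in\mathcal S}P(x),\qquad d_n=\sum_x S(x),\qquad Q^*(x)=\frac{S(x)}{d_n}.$$

As is implicit in [2], we assume $S(x)>0$ for all $x$. The *worst case minimax redundancy* is

$$R_n^*(\mathcal S)=\min_L\max_x\,[L(x)+\lg S(x)],$$

where $L$ runs over the integer length functions satisfying Kraft's inequality $\sum_x2^{-L(x)}\le1$. Shtarkov proved that $\lg d_n\le R_n^*(\mathcal S)\le\lg d_n+1$.

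The main result of Drmota and Szpankowski [2] closes this gap. It consists of an exact formula (their Theorem 1) and its evaluation for memoryless and Markov sources (their Theorems 3 and 5). We prove all three statements, the last with a corrected constant. We do not discuss their asymptotics for a single known source or their results on average redundancy.

The difficulty lies in the evaluation. For memoryless sources, [2] bounds exponential sums by van der Corput's method and inserts weights by partial summation. It then applies the Erdős–Turán and Koksma–Hlawka inequalities. For Markov sources it takes the asymptotics of $d_n$ from Jacquet and Szpankowski [5] and sketches another exponential sum estimate.

We replace these tools by one estimate, Lemma 2, which is proved in full and serves both classes. The memoryless case uses only Kraft's inequality, Stirling's formula and Dirichlet's approximation theorem. The Markov case also uses Pinsker's inequality and the law of large numbers.

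Several ideas come from earlier work. The threshold test in Lemma 1 underlies the algorithm of [2] and is familiar from the study of minimax trees (cf. Kirkpatrick and Klawe [6], Gawrychowski and Gagie [3]). Baer [1] gives Huffman-like constructions of optimal codes. The blocks in Lemma 2 are those of Vinogradov's elementary method for sums of fractional parts [11]. For Markov sources we compare the maximum likelihood with a Krichevsky–Trofimov mixture [7], as Xie and Barron [13] did for memoryless sources. Our contribution is to combine these ideas into a direct evaluation of the Kraft sum.

Section 2 states the results, and Section 3 proves them.

## 2 Summary of Main Results

We begin by reducing the problem to a single sum. For real $r$ and $y$ let

$$K(r)=\sum_x2^{-\lfloor r-\lg S(x)\rfloor},\qquad g(y)=2^{\langle y\rangle}-\frac1{\log2}.$$

Note that $|g|\le 1$. We also set

$$\Delta_n=\sup_r\Big|\sum_xQ^*(x)\,g(r-\lg S(x))\Big|.$$

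**Lemma 1** *The redundancy $R_n^*(\mathcal S)$ is the least $r$ with $K(r)\le1$, and for this $r$ the lengths $\lfloor r-\lg S(x)\rfloor$ are optimal. Moreover,*

$$R_n^*(\mathcal S)=\lg d_n-\frac{\log\log2}{\log2}+O(\Delta_n).\tag{1}$$

**Proof.** A code has worst case redundancy at most $r$ exactly when $L(x)\le\lfloor r-\lg S(x)\rfloor$ for all $x$. Such a code exists exactly when these largest permitted lengths satisfy Kraft's inequality, that is, when $K(r)\le1$. Next,

$$K(r)=2^{-r}d_n\sum_xQ^*(x)\,2^{\langle r-\lg S(x)\rangle},\tag{2}$$

and the last sum is within $\Delta_n$ of $1/\log2$. Hence $R_n^*(\mathcal S)-\lg d_n$ lies between the two numbers $\lg(1/\log2\pm\Delta_n)$. ∎

To state the exact formula, put $\varphi(x)=\langle-\lg Q^*(x)\rangle$. For $0<t\le1$, the *generalized Shannon lengths* $L_t(x)$ are obtained by rounding $-\lg Q^*(x)$ down if $\varphi(x)<t$ and up if $\varphi(x)\ge t$. Their Kraft sum is

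$$F(t)=\sum_{\varphi(x)<t}Q^*(x)2^{\varphi(x)}+\frac12\sum_{\varphi(x)\ge t}Q^*(x)2^{\varphi(x)}.$$

**Theorem 1** *If $Q^*$ is dyadic, that is, $\varphi\equiv0$, then $R_n^*(\mathcal S)=\lg d_n$. Otherwise*

$$R_n^*(\mathcal S)=\lg d_n+1-t_0,$$

*where $t_0$ is the largest value taken by $\varphi$ for which $F(t_0)\le1$, and the lengths $L_{t_0}$ are optimal.*

Now let $\mathcal A=\{0,1\}$. For a word with $k$ zeros write $P_p(x)=p^k(1-p)^{n-k}$.

**Theorem 2** *Let $0\le a<b\le1$ and $\mathcal M_0^{a,b}=\{P_p:a\le p\le b\}$. Then*

$$R_n^*(\mathcal M_0^{a,b})=\frac12\lg n+\lg C_{a,b}-\frac{\log\log2}{\log2}+O_{a,b}\big(n^{-1/3}\log n\big),$$

*where*

$$C_{a,b}=\frac1{\sqrt{2\pi}}\int_a^b\frac{dp}{\sqrt{p(1-p)}}=\sqrt{\frac2\pi}\,\big(\arcsin\sqrt b-\arcsin\sqrt a\big).$$

**Remark.** In [2] this error term is obtained when $0<a<b<1$, and $O(n^{-1/9}\log n)$ is obtained in general. Larger alphabets are treated in Section 3.4.

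Finally, let $\mathcal M_1$ be the class of stationary binary Markov sources of order one, and let $G=\sum_{j\ge0}(-1)^j/(2j+1)^2$ be Catalan's constant.

**Theorem 3** *As $n\to\infty$,*

$$R_n^*(\mathcal M_1)=\lg n+\lg\frac{2G}\pi-\frac{\log\log2}{\log2}+o(1).$$

*If the initial distribution is arbitrary rather than stationary, then $2G/\pi$ becomes $4G/\pi$.*

**Remark.** Theorem 5 of [2] has $8G/\pi$ in place of $2G/\pi$. The discrepancy comes from the value of $d_n$ quoted there and does not affect the cost of rounding. We prove below that $d_n\sim(n/2\pi)\cdot4G$. This agrees with the form of Rissanen's formula [8], because $4G$ is the integral of the square root of the Fisher determinant. We claim no priority for the value of that integral (cf. [4, 10]).

## 3 Analysis of the Kraft Sum

### 3.1 Proof of Theorem 1

For $r=\lg d_n+1-t$ with $0<t\le1$, we have $\lfloor r-\lg S(x)\rfloor=L_t(x)$ and hence $K(r)=F(t)$. By (2), $K(r)>1$ for $r<\lg d_n$. On the other hand, $F(t)\le1$ for small $t>0$, since then $L_t=\lceil-\lg Q^*\rceil$.

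Lemma 1 therefore gives $R_n^*(\mathcal S)=\lg d_n+1-t_0$, with optimal lengths $L_{t_0}$, where $t_0$ is the largest $t\in(0,1]$ such that $F(t)\le1$. Since $F(1)=\sum_xQ^*(x)2^{\varphi(x)}$, we have $t_0=1$ exactly in the dyadic case. Otherwise the step function $F$ jumps at $t_0$, so $t_0$ is a value of $\varphi$. ∎

### 3.2 Proof of Theorem 2

By (1), we have to estimate $d_n$ and $\Delta_n$. The next lemma provides the cancellation in $\Delta_n$. Here $A\asymp B$ means that $A/B$ lies between two positive constants.

**Lemma 2** *Let $N\ge1$, and let $f$ and $w$ be smooth functions on an interval $I$ of length at most $N$ such that*

$$-f''\asymp1/N,\qquad w=O(W),\qquad w'=O(W/N).$$

*If $y_k=f(k)+O(N^{-1/3})$ for the integers $k\in I$, then*

$$\sum_{k\in I}w(k)\,g(y_k)=O\big(WN^{2/3}\log(2N)\big).$$

*The implied constant depends only on the constants in the hypotheses.*

**Proof.** Put $\tau=N^{1/3}$. We cut the integers of $I$ into blocks from left to right. Suppose the next block starts at $k$. By Dirichlet's approximation theorem there are coprime integers $u,v$ with

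$$1\le v\le\tau,\qquad\Big|f'(k)-\frac uv\Big|\le\frac1{v\tau}.\tag{3}$$

We take $k,\dots,k+v-1$ as the block. We stop when a block no longer fits into $I$. The remaining terms, fewer than $\tau$ in number, contribute $O(W\tau)$.

*Each block contributes $O(W)$.* For $0\le j<v$, Taylor's formula and (3) give

$$y_{k+j}=f(k)+\frac{ju}v+O\Big(\frac1\tau+\frac{j^2}N\Big)=\frac{\lfloor vf(k)\rfloor+ju}v+O\Big(\frac1v\Big).$$

The numerators run through all residues modulo $v$. Thus, modulo 1, the points $y_{k+j}$ are the points $0,\frac1v,\dots,\frac{v-1}v$ in some order, each moved by $O(1/v)$. Only $O(1)$ of these moves can meet the jump of $g$, and each of the others changes $g$ by $O(1/v)$. Summing a geometric series, we get

$$\sum_{j=0}^{v-1}g(y_{k+j})=\sum_{i=0}^{v-1}g\Big(\frac iv\Big)+O(1)=\frac1{2^{1/v}-1}-\frac v{\log2}+O(1)=O(1).$$

The claim follows, since replacing every weight in the block by $w(k)$ costs $O(Wv^2/N)=O(W)$.

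*There are $O(\tau^2\log(2N))$ blocks.* Fix $u/v$. Since $-f''\asymp1/N$, the points $k$ satisfying (3) lie in an interval of length $O(\tau^2/v)$. The blocks that use $u/v$ start in this interval, at least $v$ apart. Their number is therefore $O(1+\tau^2/v^2)=O(\tau^2/v^2)$. As $f'$ varies by $O(1)$ on $I$, only $O(v)$ numerators $u$ occur for each $v$. The total is $O\big(\sum_{v\le\tau}\tau^2/v\big)$, as required. ∎

We use Stirling's formula in the following form. Let $\mu(i,j)=\max_pp^i(1-p)^j=i^ij^j/(i+j)^{i+j}$, with $0^0=1$. Then for $i,j\ge1$,

$$\binom{i+j}i\mu(i,j)=\beta(i,j)\Big(1+O\Big(\frac1i+\frac1j\Big)\Big),\qquad\beta(i,j)=\sqrt{\frac{i+j}{2\pi ij}}.\tag{4}$$

Now we prove the theorem. Let $J=[an,bn]\cap[1,n-1]$ and $w(k)=\beta(k,n-k)$. A word with $k\in J$ zeros has $S(x)=\mu(k,n-k)$. For every other word $S(x)$ equals $P_a(x)$ or $P_b(x)$, so these words contribute at most 2 to $d_n$. The errors in (4) are $O(\min(k,n-k)^{-3/2})$ and sum to $O(1)$. Since $w$ is bounded on $J$ and monotone on each side of $n/2$, comparison with an integral gives

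$$d_n=\sum_{k\in J}w(k)+O(1)=C_{a,b}\sqrt n+O(1).\tag{5}$$

In the same way, with $f(k)=r-\lg\mu(k,n-k)$,

$$\sum_xS(x)\,g(r-\lg S(x))=\sum_{k\in J}w(k)\,g(f(k))+O(1).\tag{6}$$

Split $J$ at $n/2$, and split each part into the intervals on which $N\le\min(k,n-k)<2N$, for $N=1,2,4,\dots$. On such an interval,

$$-f''(k)=\frac1{\log2}\Big(\frac1k+\frac1{n-k}\Big)\asymp\frac1N,\qquad w=O(N^{-1/2}),\qquad w'=O(N^{-3/2}).$$

By Lemma 2 the interval contributes $O(N^{1/6}\log(2N))$, uniformly in $r$. Summing over $N$ shows that (6) is $O(n^{1/6}\log n)$. Hence $\Delta_n=O_{a,b}(n^{-1/3}\log n)$, and the theorem follows from (1) and (5). ∎

### 3.3 Proof of Theorem 3

By (1), it suffices to show that $d_n\sim2Gn/\pi$ and $\Delta_n\to0$.

Let $p_{ij}$ be the transition probabilities, and write $p=p_{01}$ and $q=p_{10}$. The stationary probabilities are $\sigma_0=q/(p+q)$ and $\sigma_1=p/(p+q)$. (The chains with $p=q=0$ do not affect $S$ and are ignored.) Let $k_{ij}$ count the transitions $i\to j$ in $x$, and put $n_i=k_{i0}+k_{i1}$. Then $P(x)=\sigma_{x_1}\ell(p,q)$, where

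$$\ell(p,q)=(1-p)^{k_{00}}p^{k_{01}}q^{k_{10}}(1-q)^{k_{11}}.$$

The maximum of $\ell$ is $\hat\ell=\mu(k_{00},k_{01})\mu(k_{10},k_{11})$, so $S(x)\le\hat\ell$.

Call $x$ *$\varepsilon$-regular* if all four counts $k_{ij}$ are at least $\varepsilon n$. For such a word the maximum is attained at $\hat p=k_{01}/n_0$ and $\hat q=k_{10}/n_1$, both in $[\varepsilon,1-\varepsilon]$. Let $\hat\sigma\ge\varepsilon$ be the value of $\sigma_{x_1}$ at this point. We claim that

$$S(x)=\hat\sigma\hat\ell\,\big(1+O_\varepsilon(n^{-1/2})\big).\tag{7}$$

Clearly $S(x)\ge\hat\sigma\hat\ell$. Conversely, if $P(x)\ge\hat\sigma\hat\ell$, then $\ell(p,q)\ge\varepsilon\hat\ell$. In terms of the binary Kullback divergence, this says

$$n_0D(\hat p\|p)+n_1D(\hat q\|q)\le\log(1/\varepsilon).$$

Pinsker's inequality $D(\hat p\|p)\ge2(p-\hat p)^2$ now puts $(p,q)$ within $O_\varepsilon(n^{-1/2})$ of $(\hat p,\hat q)$. Thus $\sigma_{x_1}=\hat\sigma(1+O_\varepsilon(n^{-1/2}))$, which proves (7).

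**The sum $d_n$.** Draw $p$ and $q$ independently from the density $1/(\pi\sqrt{z(1-z)})$ on $(0,1)$. Run the resulting chain $X_1,X_2,\dots$ from an independent fair initial bit. The word $X=X_1\cdots X_n$ has the distribution

$$M(x)=\frac12B(k_{00},k_{01})B(k_{10},k_{11}),\qquad B(i,j)=\frac{\Gamma(i+\frac12)\Gamma(j+\frac12)}{\pi\,(i+j)!}.$$

By Stirling's formula, $\mu(i,j)/B(i,j)$ is $O(\sqrt{i+j+1})$ for all $i,j\ge0$, and is asymptotic to $\sqrt{\pi(i+j)/2}$ as $i,j\to\infty$. In particular, with an absolute constant $C$,

$$S(x)\le\hat\ell\le CnM(x).\tag{8}$$

By the law of large numbers for Markov chains, $k_{ij}/n\to\sigma_ip_{ij}>0$ almost surely. So $X$ is eventually $\varepsilon$-regular for some random $\varepsilon>0$, and (7) gives

$$\frac{S(X)}{nM(X)}\to\pi\,\sigma_{X_1}\sqrt{\sigma_0\sigma_1}\qquad\text{almost surely.}$$

The left side has expectation $d_n/n$, and it is bounded because of (8). Given $p$ and $q$, the mean of $\sigma_{X_1}$ is $\frac12$. Bounded convergence and the substitution $p=1-\xi^2$, $q=1-\eta^2$ yield

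$$\frac{d_n}n\to\frac1{2\pi}\int_0^1\!\!\int_0^1\frac{dp\,dq}{(p+q)\sqrt{(1-p)(1-q)}}=\frac2\pi\int_0^1\!\!\int_0^1\frac{d\xi\,d\eta}{2-\xi^2-\eta^2}.$$

In polar coordinates the last double integral is

$$\int_0^{\pi/4}\log\frac{\tan2\psi}{\tan\psi}\,d\psi=-\int_0^{\pi/4}\log\tan\psi\,d\psi=-\int_0^1\frac{\log z}{1+z^2}\,dz=G,$$

since $\log\tan2\psi$ integrates to zero by symmetry. Thus $d_n\sim2Gn/\pi$.

**The error $\Delta_n$.** Fix $\varepsilon>0$. Group the $\varepsilon$-regular words according to $(x_1,x_n,k_{01},k_{10})$. There are $O(n)$ groups, because $|k_{01}-k_{10}|\le1$. Within a group the sum $s=k_{00}+k_{11}$ is fixed, and $k=k_{00}$ runs over the integers of $I=[\varepsilon n,s-\varepsilon n]$.

The letter $i$ has $k_{i,1-i}$ runs, or one more if $x_n=i$. Distributing its $k_{ii}$ repetitions among these runs, we find that the number of words with a given $k$ is

$$\theta\binom{n_0}{k_{00}}\binom{n_1}{k_{11}},$$

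where $\theta=\hat q$ if $x_n=0$ and $\theta=\hat p$ if $x_n=1$. (This is the binary case of Whittle's formula [12].) By (4) and (7), the sum of $S(x)$ over these words is $w(k)(1+O_\varepsilon(n^{-1/2}))$, and their common value of $r-\lg S(x)$ is $f(k)+O_\varepsilon(n^{-1/2})$, where

$$w(k)=\theta\hat\sigma\,\beta(k_{00},k_{01})\,\beta(k_{10},k_{11}),\qquad f(k)=r-\lg\hat\sigma-\lg\hat\ell.$$

As functions of four positive real counts, $w$ and $\lg\hat\sigma$ are smooth and homogeneous of degrees $-1$ and $0$. On $I$ we therefore have $w=O_\varepsilon(n^{-1})$, $w'=O_\varepsilon(n^{-2})$ and $(\lg\hat\sigma)''=O_\varepsilon(n^{-2})$. For large $n$ it follows that

$$-f''(k)=\frac1{\log2}\Big(\frac{k_{01}}{k_{00}n_0}+\frac{k_{10}}{k_{11}n_1}\Big)+O_\varepsilon(n^{-2})\asymp_\varepsilon\frac1n.$$

Apply Lemma 2 with $N=n$ and $W=1/n$. Each group contributes $O_\varepsilon(n^{-1/3}\log n)$ to $\sum_xS(x)g(r-\lg S(x))$, uniformly in $r$. This includes the error $O_\varepsilon(n^{-1/2})$ from approximating the weights. Bounding the remaining words by (8), we obtain

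$$d_n\Delta_n\le O_\varepsilon(n^{2/3}\log n)+Cn\Pr\{X\text{ is not }\varepsilon\text{-regular}\}.$$

As $n\to\infty$, the upper limit of the last probability is at most $\Pr\{\min_{i,j}\sigma_ip_{ij}\le\varepsilon\}$, which tends to 0 with $\varepsilon$. Hence $\Delta_n\to0$.

If the initial distribution is arbitrary, then $S(x)=\hat\ell$. The same proof applies with $\hat\sigma$ and $\sigma_{X_1}$ replaced by 1, and the limit of $d_n/n$ doubles. ∎

### 3.4 Larger Alphabets

The cost of rounding for memoryless sources over $m\ge3$ letters reduces to the binary case. Let $k_1,\dots,k_m$ be the letter counts and $\nu=k_1+k_2$. Fix the positions of each of the letters $3,\dots,m$. On the remaining $\nu$ positions, $S$ is a constant multiple of the binary maximum likelihood, and this constant only shifts $r$. Section 3.2 therefore gives

$$\Delta_n=O\big(\mathbf E_{Q^*}[(\nu+1)^{-1/3}]\log n\big).$$

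By Stirling's formula, the $Q^*$-probability of the counts is proportional, up to bounded factors, to $\prod_i(k_i+1)^{-1/2}$. A product of $h$ such factors, summed over all counts with total $j$, is $\asymp(j+1)^{h/2-1}$, by comparison with the coefficients of $(1-z)^{-h/2}$. Hence $Q^*(\nu=j)=O_m(1/n)$ for $j\le n/2$, and again $\Delta_n=O_m(n^{-1/3}\log n)$.

If the *code* alphabet has $D$ letters, the same proofs apply with logarithms to base $D$ and with $g(y)=D^{\langle y\rangle}-(D-1)/\log D$. The cost of rounding, measured in code letters, then tends to

$$-\frac1{\log D}\log\frac{\log D}{D-1}.$$

For $D=m$ this is the constant announced in [2].
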